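# First-Order Secrecy Capacity Regions for the Two-Way Wiretap Channel with Weak, Independently Tapped Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much adaptive coding can achieve on a two-way wiretap channel that has no free public channel. We consider two finite-alphabet links in opposite directions, each tapped through a fixed channel with independent noise. Both legitimate links have Shannon capacity at most $C$, and $C\to0$. First, we determine the joint and individual secrecy capacity regions up to an error $o(C)$, with a converse that covers all adaptive codes. Up to this error, the joint sum rate of the Chen–Hayashi inner bound cannot be improved. Their individual sum rate can be at most doubled, and an example attains the doubling. Second, in the same limit, all secrecy rates are $o(C)$ on any conditionally independent channel whose eavesdropper has a fixed transition matrix with linearly independent rows. This includes binary symmetric links, on which free public discussion gives a constant fraction of $C$.

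## 1 Introduction

In Shannon's two-way channel [2], each user may adapt its input to the signals it has already received. The two-way wiretap channel (TW-WC) adds an eavesdropper. Tekin and Yener [3] gave non-adaptive inner bounds for it. El Gamal et al. [4] enlarged them by key exchange, and Pierrot and Bloch [5] established strong secrecy. More recent work treats non-adaptive codes [6], one-sided secrecy [7] and mixed secrecy [8]. In particular, [7] separates adaptive from non-adaptive codes through a converse for the non-adaptive ones.

Chen and Hayashi [1] studied two adaptive methods. The first is key exchange, which gives inner bounds under joint and individual secrecy. The second is designed for channels whose outputs are conditionally independent given the inputs. It starts from a *virtual protocol*, which extracts secrecy from the channel noise by free public discussion, in the spirit of [9,10]. The discussion is then carried over the channel itself. This conversion loses rate, and [1] leaves the resulting region open. Is the loss a defect of one construction, or must every adaptive code pay it?

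The outer bounds known to us do not answer this question. For two broadcast channels in opposite directions, Ahmadi and Safavi-Naini [11,12] bounded the key rate by its value under free discussion. They obtained the capacity for physically degraded channels, and for stochastically degraded channels with independent noises when one user is restricted to i.i.d. inputs. The bound of He and Yener [13] remains valid when a public forward link is added. The two-user bound of Gohari and Kramer [14] remains valid under free discussion. Liu, Cuff and Verdú [15] do account for the cost of interaction, but for i.i.d. sources, noiseless discussion and an eavesdropper without side information.

In this paper, we answer the question when both legitimate links are weak and each is tapped independently through a fixed channel. We determine both secrecy capacity regions to first order in the link capacity. At this order, secrecy comes only from changes of the input distribution that leave the eavesdropper's output distribution unchanged. Adaptation is needed only to move that secrecy from one direction to the other. On binary symmetric links, the virtual protocol can attain almost the full Shannon capacity, while every actual code attains a vanishing fraction of it.

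The main contribution is the converse. It starts from dependence balance [16,14], but keeps a term that is usually discarded. We bound this term from below by sampling the eavesdropper's outputs and the channel inputs at three widely separated rates. Sampling to remove correlations is related to correlation rounding [17], and our choice of rates follows the pigeonhole argument of the strong regularity lemma [18]. The inner bound combines known ideas: superposition coding [19], key exchange [4], and the use of one message as a key for another [20].

The rest of the paper is organized as follows. Section 2 gives the model and the main theorem, and Section 3 collects three lemmas. Sections 4 and 5 prove the inner bound and the converse. Section 6 applies the theorem to the two methods of [1], and Section 7 concludes.

## 2 Channel model and secrecy result

### 2.1 Formulation

All alphabets are finite, logarithms are natural, and $\bar\imath=3-i$. User $i$ sends $X_i$ and receives $Y_i$, and the eavesdropper receives $Z=(Z_1,Z_2)$. The channel is memoryless, with

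$$P(y_1,y_2,z_1,z_2|x_1,x_2)=W_1(y_2|x_1)\,W_2(y_1|x_2)\,E_1(z_1|x_1)\,E_2(z_2|x_2).\tag{1}$$

We call $W_i$ link $i$. The channels $E_1,E_2$ are fixed, and so are the input alphabets, whose sizes are at most $q$. The links and their output alphabets are arbitrary. The letter $c$ denotes constants that depend only on $(E_1,E_2)$ and may change from line to line.

The messages $M_1,M_2$ are independent and uniform, with rates $R_1,R_2$. An adaptive code of length $n$ chooses each input of User $i$ from $M_i$, private randomness and the earlier outputs of User $i$. Each user must decode the other's message with vanishing error probability. The secrecy constraints are

$$\text{joint: } I(M_1,M_2;Z^n)\le\tau_n,\qquad \text{individual: }\max_i I(M_i;Z^n)\le\tau_n .$$

Secrecy is *strong* if $\tau_n\to0$ and *weak* if $\tau_n=o(n)$. The closures of the achievable sets are denoted by $\mathcal C_J,\mathcal C_I$ under strong secrecy and by $\mathcal C_J^{\rm w},\mathcal C_I^{\rm w}$ under weak secrecy.

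### 2.2 First-order secrecy capacity regions

A triple $(T_i,V_i,X_i)$ is *admissible* if $T_i$ is a function of $V_i$ and

$$I(V_i;Z_i|T_i)=0,$$

where the outputs are generated from $X_i$. For such a triple, put

$$a_i=I(V_i;Y_{\bar\imath}),\qquad k_i=I(V_i;Y_{\bar\imath}|T_i).$$

Taking unions over pairs of admissible triples, we define

$$\mathcal R_J=\bigcup\{(R_1,R_2)\ge0:\ R_1\le a_1,\ R_2\le a_2,\ R_1+R_2\le k_1+k_2\},$$

$$\mathcal R_I=\bigcup\{(R_1,R_2)\ge0:\ R_1\le a_1,\ R_2\le a_2,\ \max\{R_1,R_2\}\le k_1+k_2\}.$$

By Carathéodory's theorem, it suffices to use $q+2$ values of $T_i$, with $q+1$ values of $V_i$ for each.

**Theorem 1.** *Fix $E_1,E_2$ and $\epsilon>0$. There is $C_0>0$, depending only on $E_1,E_2,\epsilon$, with the following property. If $0<C\le C_0$ and both links in (1) have Shannon capacity at most $C$, then for $\star\in\{J,I\}$,*

$$\mathcal R_\star\subseteq\mathcal C_\star\subseteq\mathcal C_\star^{\rm w}\subseteq\mathcal R_\star+[0,\epsilon C]^2 .$$

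*The first inclusion holds for links of any capacity.*

The theorem is asymptotic: the value of $1/C_0$ given by the proof grows as a tower of exponentials in $1/\epsilon$. Example 3 shows that the error cannot be $O(C^{1+\delta})$ in general, for any $\delta>0$.

## 3 Preliminaries

Let $W$ be a channel with at most $q$ inputs and capacity at most $C$. Let $Q$ be its output distribution under uniform input, restricted to its support. For an input distribution $p$, define

$$w_p(y)=\frac{(pW)(y)}{Q(y)},\qquad s(y)=\max_x|w_x(y)-1|,\qquad \Phi(p)=D(pW\|Q),$$

where $w_x$ refers to the point mass at $x$. For every Markov chain $V-X-Y$,

$$I(V;Y)=\mathbb E\,\Phi(P_{X|V})-\Phi(P_X).\tag{2}$$

The following lemmas are proved in the appendices. The first gives continuity on the scale of $C$.

**Lemma 1.** *We have $\Phi(p)\le qC$, $\ \sum_yQ(y)s(y)^2\le2q^2C$, and*

$$|\Phi(p)-\Phi(p')|\le cC\,\|p-p'\|_1^{1/2}.$$

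*Consequently, $I(S;Y|V)\le cC\,I(S;X|V)^{1/4}$ for every Markov chain $(S,V)-X-Y$.*

The second removes a small leakage.

**Lemma 2.** *Let $Y,Z$ be the outputs of $W_i,E_i$ on input $X$. Let $V-X-(Y,Z)$, and let $T$ be a function of $V$. By changing only $P_{X|V}$, one obtains an admissible triple, while $I(V;Y)$ and $I(V;Y|T)$ change by at most $cC\,I(V;Z|T)^{1/4}$.*

The third says that side information cannot remove much of the dependence between input and output, provided it says little about the input and its information about the output is bounded on the scale of $C$.

**Lemma 3.** *Let $V-X-Y$, and let $O$ have an arbitrary joint distribution with $(V,X,Y)$. For $0<\eta<1$ and $\lambda\ge1$, put $K(\eta,\lambda)=10q^2\lambda\eta^{-2}e^{2q\lambda/\eta}$. Then*

$$I(X,V;Y|O)\ge I(X;Y|V)-q\eta C-\frac1\lambda\,\mathbb E\,D(P_{Y|O}\|Q)-K(\eta,\lambda)\,C\sqrt{I(O;X|V)} .$$

## 4 Adaptive coding

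In this section, we prove $\mathcal R_\star\subseteq\mathcal C_\star$.

### 4.1 Code construction

Fix admissible triples and a rate pair in their region. Put $u_i=(R_i-k_i)^+$, so that $u_i+k_i\le a_i$ and $u_i\le k_{\bar\imath}$. All rates below are multiplied by $1-\delta$ for a small $\delta>0$, and rounding is ignored. The code has $B$ rounds of length $n$. In each round, User $i$ sends two bit strings: an *open word* of rate $u_i$ and a *protected word* of rate $k_i$.

*Codebook generation.* For each open word, draw a sequence $T_i^n$ i.i.d. from $P_{T_i}$. For each protected word, superimpose on it a sequence $V_i^n$ drawn from $P_{V_i|T_i}$. The selected sequence is passed through $P_{X_i|V_i}$ and transmitted.

*Encoding.* In round 1, all words are random bits. In later rounds, the protected word consists of message bits of rate $\min\{R_i,k_i\}$, followed by fresh random bits. The open word consists of the remaining message bits, added modulo 2 to the last bits of the other user's protected word, as decoded in the preceding round.

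*Decoding.* Each user decodes both words. It removes the pad using its own previous protected word.

### 4.2 Reliability analysis

Consider the ideal system in which encoders use the true protected words instead of the decoded ones. In every round, each user's pair of words is then uniform. The superposition coding theorem [21, Ch. 5] gives codebooks with exponentially small error probability, because the protected rate is below $I(V_i;Y_{\bar\imath}|T_i)$ and the total rate is below $I(V_i;Y_{\bar\imath})$. A condition on a word of rate zero is not needed.

The actual and ideal systems can be coupled to agree until the first decoding error. For fixed $B$, they therefore differ with exponentially small probability.

### 4.3 Strong secrecy analysis

By admissibility, $P_{Z_i|V_i}=P_{Z_i|T_i}$. Hence, in the ideal system, the eavesdropper's observation depends on the messages only through the open words.

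*Joint secrecy.* If $R_1+R_2\le k_1+k_2$, then $u_i\le(k_{\bar\imath}-R_{\bar\imath})^+$. Every pad thus consists of fresh random bits and is used once. The open words are independent of $(M_1,M_2)$.

*Individual secrecy.* Condition on $M_1$ and on all protected words of User 1. After round 1, the open words of User 1 are fixed shifts of bits in the protected words of User 2. The open words of User 2 are fixed shifts of the remaining bits of $M_2$. These are disjoint sets of uniform bits, so all open words are jointly uniform and independent of $M_1$. The same argument applies to $M_2$.

The ideal system therefore has zero leakage. The actual leakage is at most the conditional entropy of the actual observation given the ideal one. By Fano's inequality, this tends to zero. Letting $n\to\infty$, then $B\to\infty$ and $\delta\to0$, proves the inner bound.

## 5 Converse for adaptive codes

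### 5.1 Sampling at three rates

Fix $\eta\in(0,1)$ and put $m=\lceil1/\eta\rceil$. Starting from $j_0=1$, define

$$K_l=K(\eta,j_l/\eta),\qquad j_l'=j_l(K_l/\eta)^4,\qquad j_{l+1}=j_l'/\eta^4 .$$

Assume $C\le C_0:=1/j_m$, and consider a sequence of codes achieving $(R_1,R_2)$ under weak secrecy.

Split each channel use into two steps, so that there are $N=2n$ steps. User 1 sends at odd steps and User 2 at even steps. In this section, $X_t,Y_t,Z_t$ are the input and the two outputs at step $t$, and $Q_t$ is the distribution $Q$ of the link in use.

Let $A_t$ and $B_t$ be the views of the two users after step $t$. A view consists of the message, the private randomness and the outputs received so far. The private randomness may be taken finite, since it only selects one of finitely many deterministic encoders. Write $\Omega_t=(A_t,B_t)$, and let $L_t\in\{A_{t-1},B_{t-1}\}$ be the view of the user who listens at step $t$. The input $X_t$ is a function of the other user's view.

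Put $M=(M_1,M_2)$ and $\nu=H(M|A_N)+H(M|B_N)$. Fano's inequality gives $\nu=o(n)$. Each step increases $I(A_t;B_t)$ by at most $I(X_t;Y_t)\le C$. Thus, for large $n$,

$$I(A_N;B_N)\le NC,\qquad H(M)\le I(A_N;B_N)+\nu\le2NC.\tag{3}$$

Let $\xi_t,\zeta_t$ be uniform on $[0,1]$ and independent of everything else. Let $Z_t[\tau]$ equal $Z_t$ if $\xi_t\le\tau$, and an erasure symbol otherwise. The function

$$g(\tau)=\sum_t I(Z[\tau]^{t-1};Y_t)$$

is nondecreasing and takes values in $[0,NC]$. Hence some $l<m$ satisfies $g(j_{l+1}C)-g(j_lC)\le\eta NC$. For this $l$, set

$$\alpha=j_lC,\qquad\beta=j_l'C,\qquad\gamma=j_{l+1}C .$$

We use three observations:

- the coarse sample $\check Z_t=Z_t[\alpha]$;
- the fine sample $\hat Z_t=(Z_t[\alpha],Z_t[\gamma])$;
- the input sample $G_t$, equal to $X_t$ if $\zeta_t\le\beta$ and erased otherwise.

From them we form

$$T_t=\hat Z^{t-1},\qquad V_t=(\hat Z^{t-1},G^{t-1}),\qquad U=(M,\check Z^N),\qquad O_t=(L_t,U).$$

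Note that $U$ contains future samples, whereas $V_t-X_t-(Y_t,Z_t)$ is a Markov chain. Since $Z[\alpha]$ arises from $Z[\gamma]$ by independent erasures, the choice of $l$ gives

$$\sum_tI(T_t;Y_t|\check Z^{t-1})=g(\gamma)-g(\alpha)\le\eta NC.\tag{4}$$

### 5.2 Evaluation of the sampled information

**Lemma 4.** *Put $d_t=\mathbb E\,D(P_{Y_t|O_t}\|Q_t)$ and $\Delta_t=I(O_t;X_t|V_t)$. For large $n$,*

$$\sum_td_t\le cN\alpha,\qquad\sum_t\Delta_t\le cN\frac\alpha\beta,\qquad\sum_tI(V_t;Z_t|T_t)\le cN\frac\beta\gamma .$$

*Proof.* Let $\Pi$ be the erasure pattern of $\check Z^N$. It is a function of $U$ and is independent of $\Omega_N$. By (3) and $C\le\alpha$,

$$H(U|\Pi)\le H(M)+N\alpha\log\max_i|\mathcal Z_i|\le cN\alpha.\tag{5}$$

For the first bound, convexity of the divergence and Lemma 1 give

$$d_t\le\mathbb E\,D(P_{Y_t|\Omega_{t-1},U}\|Q_t)\le qC+I(Y_t;U|\Omega_{t-1}).$$

The last terms sum to at most $I(\Omega_N;U)\le H(U|\Pi)$, and (5) applies.

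For the second bound, $\zeta_t$ is independent of $(O_t,V_t,X_t)$. Hence

$$\beta\Delta_t=I(O_t;G_t|V_t)=I(O_t;G_t|V_t,\Pi).$$

The second equality holds because $\Pi$ is a function of $O_t$ and $I(\Pi;G_t|V_t)=0$.

Put $A'=(A_N,U)$ and $B'=(B_N,U)$. By (1), the pairs $(\hat Z_t,G_t)$ are conditionally independent given $(A',B')$. The law of the $t$-th pair depends only on $(X_t,\check Z_t)$. At an even step, $(X_t,\check Z_t)$ is a function of $B'$ and $O_t$ is a function of $A'$. Therefore

$$I(A';B'|V_t,\Pi)-I(A';B'|V_{t+1},\Pi)=I(A';\hat Z_t,G_t|V_t,\Pi)\ge\beta\Delta_t .$$

Odd steps are symmetric. Summing over $t$ and using (3) and (5), we obtain

$$\beta\sum_t\Delta_t\le I(A';B'|\Pi)\le I(A_N;B_N)+2H(U|\Pi)\le cN\alpha .$$

For the third bound, independence of $\xi_t$ gives

$$\gamma\, I(V_t;Z_t|T_t)=I(G^{t-1};\hat Z_t|\hat Z^{t-1}).$$

These terms sum to at most $I(G^N;\hat Z^N)$. This is at most $N\beta\log q$, because the erasure pattern of $G^N$ is independent of $\hat Z^N$. ∎

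### 5.3 Secrecy analysis

Define

$$\Psi_t=I(A_t;B_t|\check Z^t)-I(A_t;B_t|U).$$

The initial views are independent, so $\Psi_0\le0$. At the end,

$$\Psi_N=I(M;A_N|\check Z^N)-I(M;A_N|B_N,\check Z^N)\ge H(M|\check Z^N)-\nu .$$

Suppose User 1 listens at step $t$, so that $A_t=(A_{t-1},Y_t)$ and $B_t=B_{t-1}$. The other case is symmetric. For the first term of $\Psi_t$,

$$\begin{aligned}
I(A_t;B_t|\check Z^t)&\overset{(a)}\le I(A_t;B_t|\check Z^{t-1})\\
&=I(A_{t-1};B_{t-1}|\check Z^{t-1})+I(B_{t-1};Y_t|A_{t-1},\check Z^{t-1})\\
&\overset{(b)}\le I(A_{t-1};B_{t-1}|\check Z^{t-1})+I(X_t;Y_t|\check Z^{t-1}).
\end{aligned}$$

Here $(a)$ uses the chain $\check Z_t-(B_t,\check Z^{t-1})-A_t$, which holds by the conditional independence in (1). Step $(b)$ uses the chain $(\Omega_{t-1},\check Z^{t-1})-X_t-Y_t$.

For the second term,

$$\begin{aligned}
I(A_t;B_t|U)-I(A_{t-1};B_{t-1}|U)&=I(\Omega_{t-1};Y_t|O_t)\\
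&\overset{(c)}=I(\Omega_{t-1},V_t;Y_t|O_t)\\
&\ge I(X_t,V_t;Y_t|O_t).
\end{aligned}$$

To see $(c)$, note that given $\Omega_{t-1}$, the past samples $V_t$ are independent of $(\Omega_N,\check Z_t,\dots,\check Z_N)$. Now $\check Z^{t-1}$ is a function of the former, and the rest of $U$ is a function of the latter. Hence $V_t-(\Omega_{t-1},U)-Y_t$.

Summing the increments of $\Psi_t$ yields

$$H(M|\check Z^N)\le\nu+\sum_t\Big[I(X_t;Y_t|\check Z^{t-1})-I(X_t,V_t;Y_t|O_t)\Big].\tag{6}$$

Apply Lemma 3 to the last term, with $\lambda=j_l/\eta$. By Lemma 4 and Jensen's inequality, its error terms sum to at most

$$q\eta NC+\frac{cN\alpha}{\lambda}+cK_lNC\sqrt{\alpha/\beta}\le c\eta NC .$$

Moreover,

$$I(X_t;Y_t|\check Z^{t-1})-I(X_t;Y_t|V_t)=I(T_t;Y_t|\check Z^{t-1})+I(V_t;Y_t|T_t).$$

The eavesdropper can generate $\check Z^N$ from $Z^N$. Thus (4) and (6) give

$$H(M|Z^N)\le\sum_tI(V_t;Y_t|T_t)+c\eta NC+\nu.\tag{7}$$

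The left side is at least $n(R_1+R_2)-o(n)$ under joint secrecy. It is at least $n\max\{R_1,R_2\}-o(n)$ under individual secrecy.

### 5.4 Reliability analysis

For the message of User 2, we have

$$\begin{aligned}
H(M_2)-\nu&\le\sum_{t\text{ even}}I(M_2;Y_t|L_t)\\
&\le\sum_{t\text{ even}}\big[I(V_t;Y_t)+I(M,L_t;Y_t|V_t)\big]\\
&\overset{(a)}\le\sum_{t\text{ even}}\big[I(V_t;Y_t)+cC\Delta_t^{1/4}\big]\\
&\overset{(b)}\le\sum_{t\text{ even}}I(V_t;Y_t)+c\eta NC.
\end{aligned}\tag{8}$$

Step $(a)$ follows from Lemma 1, since $(M,L_t,V_t)-X_t-Y_t$ and $(M,L_t)$ is a function of $O_t$. Step $(b)$ follows from Lemma 4, Jensen's inequality and $\alpha/\beta\le\eta^4$. The same bound holds for $M_1$ with odd $t$.

### 5.5 Single-letter form

For link $i$, let $\theta$ be uniform over its $n$ steps. Put $T=(\theta,T_\theta)$, $V=(\theta,V_\theta)$ and $(X,Y,Z)=(X_\theta,Y_\theta,Z_\theta)$. With sums over these steps,

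$$I(V;Y)\ge\frac1n\sum_tI(V_t;Y_t),\qquad I(V;Y|T)=\frac1n\sum_tI(V_t;Y_t|T_t).$$

Lemma 4 gives $I(V;Z|T)\le c\beta/\gamma=c\eta^4$. By Lemma 2, there is an admissible triple whose values $a_i,k_i$ differ from $I(V;Y)$ and $I(V;Y|T)$ by at most $c\eta C$.

Take $n$ so large that all $o(n)$ terms are below $\eta nC$. Then (8) gives $R_i\le a_i+c\eta C$. Also, (7) bounds $R_1+R_2$, respectively $\max\{R_1,R_2\}$, by $k_1+k_2+c\eta C$. Hence

$$\big((R_1-c\eta C)^+,\ (R_2-c\eta C)^+\big)\in\mathcal R_\star .$$

Choosing $\eta$ with $c\eta\le\epsilon$ completes the proof of Theorem 1. ∎

## 6 Application to the two adaptive methods

### 6.1 Key exchange

Define

$$S_i=\max\{I(V;Y_{\bar\imath}):\ V-X_i-(Y_{\bar\imath},Z_i),\ I(V;Z_i)=0\}.$$

Quantities of this form arise in perfect privacy [22]. The rate $S_i$ is achieved on link $i$ by a one-way code. Since $k_i$ is an average over the values of $T_i$, its maximum is $S_i$.

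**Corollary 1.** *For channel (1) with fixed $E_1,E_2$ and link capacities at most $C$, the following hold as $C\to0$, uniformly in the links.*

1. *The joint secrecy sum capacity is $S_1+S_2+o(C)$. So is the secret-key capacity, per use of the two links and without a public channel.*
2. *The individual secrecy sum capacity is at most $2(S_1+S_2)+o(C)$.*
3. *Both inner bounds of [1, Theorem 1], with zero rates allowed, equal $[0,S_1]\times[0,S_2]$ up to an error $O(C^{5/4})$.*

*Proof.* The statements on messages in 1 and 2 follow from Theorem 1. The proof of (7) used only that $M$ is a function of $\Omega_N$ with $\nu=o(n)$. It therefore also applies when $M$ is a key generated by User 1, and Section 5.5 then gives the upper bound on the key rate. The lower bound follows by sending random messages.

For 3, the regions of [1] are convex closures of unions over independent pairs $(V_i,X_i)$. For channel (1), each member of either union imposes $R_i\le I(V_i;Y_{\bar\imath})$. It is empty unless

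$$I(V_1;Z_1)+I(V_2;Z_2)\le I(V_1;Y_2)+I(V_2;Y_1).$$

The right side is at most $2C$. Lemma 2 with constant $T$ then gives $I(V_i;Y_{\bar\imath})\le S_i+cC^{5/4}$. Conversely, the maximizers defining $S_1,S_2$ give the whole rectangle. ∎

Thus the joint sum rate of [1] is optimal to first order, and non-adaptive codes already attain it. The next example attains the factor two under individual secrecy.

**Example 1.** Let each input consist of two bits. Each link passes them through two independent binary symmetric channels of capacity $C/2$, and the eavesdropper sees the first bit.

If $V$ is independent of the first bit, then

$$I(V;Y)=I(V;Y^{(2)}|Y^{(1)})\le C/2 .$$

Equality holds when $V$ is a uniform second bit, so $S_i=C/2$. Now take $V_i=X_i$ uniform and let $T_i$ be its first bit. This gives $a_i=C$ and $k_i=C/2$. Hence

$$\mathcal R_I=[0,C]^2,\qquad\mathcal R_J=\{(R_1,R_2)\ge0:R_1+R_2\le C\},$$

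whereas both regions of [1] are $[0,C/2]^2$ to first order.

### 6.2 Conversion from the virtual protocol

The next result allows every output to depend on both inputs. A TW-WC is *conditionally independent* if

$$P_{Y_1Y_2Z|X_1X_2}=P_{Y_1|X_1X_2}\,P_{Y_2|X_1X_2}\,P_{Z|X_1X_2}.$$

**Corollary 2.** *Fix a matrix $P_{Z|X_1X_2}$ whose rows, indexed by $(x_1,x_2)$, are linearly independent. Consider conditionally independent TW-WCs with this eavesdropper. Suppose that all the channels $P_{Y_2|X_1,X_2=x_2}$ and $P_{Y_1|X_1=x_1,X_2}$ have capacity at most $C$. Then, as $C\to0$, all rates achievable by adaptive codes under weak individual or joint secrecy are $o(C)$, uniformly over these channels.*

*Proof.* Give each user one independent output for every possible value of its own input. The user recovers the original channel by selecting the appropriate output. The two resulting links each depend only on the other user's input, and have capacity at most $qC$.

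Next we degrade the eavesdropper. Let $E=P_{Z|X_1X_2}$, and let $E^+$ be a right inverse of $E$. Let $E_i$ output its input with probability $\delta$, and a uniform symbol otherwise. Write $E_1\otimes E_2=\mathbf 1u+\Gamma$, where $u$ is the uniform row vector. Then $\Gamma\mathbf1=0$ and $\Gamma=O(\delta)$. For a small fixed $\delta>0$, the matrix $F=\mathbf 1u+E^+\Gamma$ is stochastic, and $EF=E_1\otimes E_2$.

Every code for the original channel thus gives a code for a channel of the form (1), with the same error probability and no more leakage. The matrices $E_i$ are invertible, so admissibility forces $P_{X_i|V_i}=P_{X_i|T_i}$ and $k_i=0$. Theorem 1 completes the proof. ∎

**Example 2.** Let both links be binary symmetric with crossover probability $(1-\rho)/2$. Let $E_1,E_2$ be binary symmetric with crossover probability $(1-\sigma)/2$, for a fixed $\sigma\in(0,1)$. Then $C=\rho^2/2+O(\rho^4)$ as $\rho\to0$.

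With uniform inputs and free public discussion, a single link gives the rate [9,1]

$$I(X;Y)-I(Y;Z)=(1-\sigma^2+o(1))\,C .$$

For small $\sigma$, this is nearly the Shannon capacity. By Theorem 1, every adaptive code on the actual channel has rates $o(C)$. The converted protocol of [1] does give a positive rate here. However, no conversion and no other adaptive code can retain a constant fraction of the virtual rate. No outer bound that stays valid under free discussion can show this.

**Example 3.** Keep the eavesdropper of Example 2. Let both links be binary erasure channels that deliver a bit with probability $\rho$, so $C=\rho\log2$. Again $\mathcal R_J=\mathcal R_I=\{(0,0)\}$.

User 1 sends $n_1$ uniform bits. User 2 reports the received positions, which takes about $n_1h(\rho)/C=O(n_1\log(1/C))$ uses of link 2, where $h$ is the binary entropy. Privacy amplification [9,10] gives a key of about $n_1\rho\,h((1-\sigma)/2)$ nats. A message padded with this key takes $O(n_1)$ further uses. Hence a rate of order $C/\log(1/C)$ is achievable, and the error in Theorem 1 cannot be $O(C^{1+\delta})$ in general.

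## 7 Conclusion

For two weak links tapped independently through fixed channels, we determined the joint and individual secrecy capacity regions to first order. Key exchange with an open layer attains both regions. Extracting secrecy from the channel noise, as the virtual protocol does, contributes nothing at this order once the discussion must use the links themselves.

Two problems remain open. The first is the exact order of the $o(C)$ rate in Example 2. The second is the first-order region for an eavesdropper that is neither of the product form (1) nor covered by Corollary 2. The additive eavesdropper of [1] is such a case, because there one user can jam the other's signal.

## Appendix A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The average of $D(W(\cdot|x)\|Q)$ over $x$ is the mutual information under uniform input. Hence

$$\sum_xD(W(\cdot|x)\|Q)\le qC,$$

and convexity gives $\Phi\le qC$.

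Put $\varphi(u)=u\log u-u+1$, so that $\Phi(p)=\sum_yQ(y)\varphi(w_p(y))$. We have $w_p\in[0,q]$, and $\varphi''\ge1/q$ on $(0,q]$. Thus $(u-1)^2\le2q\,\varphi(u)$ there. Summing over $x$ and averaging over $y$ gives $\sum_yQs^2\le2q^2C$.

Let $\delta=\|p-p'\|_1\le2$. At every $y$,

$$|w_p-1|\le s,\qquad|w_p-w_{p'}|\le s\delta.\tag{9}$$

If $s(y)\le1/2$, then $|\varphi'|\le2s$ between $w_p(y)$ and $w_{p'}(y)$. The two values of $\varphi$ then differ by at most $2s^2\delta$. If $s(y)>1/2$, we use that $\varphi'=\log$ is square integrable on $[0,q]$. By Cauchy–Schwarz, the two values differ by at most $c\sqrt{s\delta}$. In both cases the difference is at most $cs^2\sqrt\delta$, and averaging under $Q$ proves the continuity bound.

Finally, (2) gives

$$I(S;Y|V)=\mathbb E\big[\Phi(P_{X|S,V})-\Phi(P_{X|V})\big].$$

The last claim follows from Pinsker's and Jensen's inequalities. ∎

*Proof of Lemma 2.* Hoffman's theorem [23] states the following. For a fixed matrix $A$, the distance from $x$ to a nonempty polyhedron $\{x':Ax'\le b\}$ is at most a constant times $\|(Ax-b)^+\|$. The constant does not depend on $b$ or $x$.

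For each value $v$, with associated value $t$ of $T$, apply this to

$$\{p'\ge0:\ p'E_i=P_{Z|T=t}\}.$$

This set consists of probability distributions and contains $P_{X|T=t}$. We obtain a point $p_v'$ in it with

$$\|p_v'-P_{X|V=v}\|_1\le c\,\|P_{Z|V=v}-P_{Z|T=t}\|_1 .$$

Replacing $P_{X|V=v}$ by $p'_v$ makes the triple admissible. By Pinsker's inequality, the average change in $P_{X|V}$ is at most $c\sqrt{I(V;Z|T)}$ in $\ell_1$ norm. By convexity, the same holds for $P_{X|T}$ and $P_X$. The claim follows from (2), Lemma 1 and Jensen's inequality. ∎

## Appendix B Proof of Lemma 3

The Donsker–Varadhan inequality and $\log u\le u-1$ give, for all distributions $P,P'$ and functions $f$,

$$\sum_yP(y)f(y)\le D(P\|P')+\sum_yP'(y)\big(e^{f(y)}-1\big).\tag{10}$$

Put $\tilde W=(1-\eta)W+\eta Q$ and $\tilde w_p=(1-\eta)w_p+\eta$. Write $p=P_{X|V}$ and $p'=P_{X|O,V}$, which are random distributions. Define

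$$f(y)=\log\frac{\tilde w_X(y)}{\tilde w_p(y)},\qquad r(y)=\frac{\tilde w_{p'}(y)}{\tilde w_p(y)}-1 .$$

Then $\mathbb E[e^{f(y)}-1\mid O,V]=r(y)$. Apply (10) with $P=P_{Y|X,V,O}$ and $P'=P_{Y|O}$, and take expectations:

$$I(X,V;Y|O)\ge\mathbb Ef(Y)-\mathbb E\sum_yP_{Y|O}(y)\,r(y).\tag{11}$$

For the first term, the chain $V-X-Y$ gives

$$\begin{aligned}
\mathbb Ef(Y)&=I(X;Y|V)-\mathbb E\,D\big(W(\cdot|X)\|\tilde W(\cdot|X)\big)+\mathbb E\,D(pW\|p\tilde W)\\
&\ge I(X;Y|V)-q\eta C .
\end{aligned}\tag{12}$$

The last step uses $D(W(\cdot|x)\|\tilde W(\cdot|x))\le\eta D(W(\cdot|x)\|Q)\le q\eta C$.

For the second term, let $\delta=\|p'-p\|_1\le2$. By (9), $|r|\le s\delta/\eta\le2q/\eta$. Also $\sum_yQ\tilde w_pr=0$ and $|1-\tilde w_p|\le s$. Lemma 1 therefore gives

$$\sum_yQr=\sum_yQ(1-\tilde w_p)r\le\frac{2q^2C\delta}{\eta},\qquad\sum_yQr^2\le\frac{4q^2C\delta}{\eta^2}.$$

Apply (10) again, with $P=P_{Y|O}$, $P'=Q$ and the function $\lambda r$. Since $e^z-1-z\le z^2e^{|z|}$,

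$$\begin{aligned}
\sum_yP_{Y|O}(y)\,r(y)&\le\frac1\lambda D(P_{Y|O}\|Q)+\sum_yQr+\lambda e^{2q\lambda/\eta}\sum_yQr^2\\
&\le\frac1\lambda D(P_{Y|O}\|Q)+6q^2\lambda\eta^{-2}e^{2q\lambda/\eta}\,C\delta .
\end{aligned}\tag{13}$$

Pinsker's inequality gives $\mathbb E\delta\le\sqrt{2I(O;X|V)}$. Substituting (12) and the expectation of (13) into (11) proves the lemma. ∎
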